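\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=24mm]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cond}{\stackrel{d}{\longrightarrow}}
\newcommand{\conp}{\stackrel{p}{\longrightarrow}}
\newcommand{\LRC}{\mathrm{LRC}_\alpha}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{A short proof of the chi-square limit\\ of the mixed LR-$C(\alpha)$-type statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Dufour and Tuvaandorj that their likelihood ratio $C(\alpha)$-type statistic is asymptotically chi-square under the null hypothesis. The assumptions are unchanged. The restriction may be nonlinear, the true parameter may lie on a boundary, the information matrix equality may fail, and the estimators need only be root-$n$ consistent.

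The original proof first reduces the statistic to a score-type $C(\alpha)$ statistic and then needs a limit theorem for the latter. We show that this second ingredient is unnecessary. The restricted weight matrix inverts the Hessian on the tangent space of the restriction, even under misspecification. As a result, one difference of squares removes the estimation error from both adjusted criteria and leaves a fixed quadratic form in the score at the true parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

The $C(\alpha)$ method of \citet{Neyman1959} corrects a score so that root-$n$ errors in the nuisance parameters have no first-order effect on it. \citet{DT2025}, hereafter DT, apply a correction of this kind to the criterion function. Their main result, Theorem~4.1, states that the resulting likelihood ratio (LR)-type statistic, denoted $\LRC$, has a chi-square null limit even with boundary parameters and a misspecified model. This paper gives a simpler proof of that theorem.

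The only earlier proof we know of is in Appendix~A of DT. It has two parts. One expands the criterion and shows that $\LRC$ differs by $o_P(1)$ from the score-type $C(\alpha)$ statistic. That statistic still contains the restricted estimator. The other part, their (A.13)--(A.16), therefore derives the limit law of the orthogonalized score at that estimator, standardizes it by an estimated inverse matrix square root, and takes its squared norm. Our argument differs in two ways.

\begin{enumerate}[leftmargin=*]
\item One calculation for both criteria. Let $u$ be the scaled error of either estimator, and let $Z$ and $s$ be the scaled scores at the true value and at the estimator. Up to $o_P(1)$, the scaled increment of the criterion is $(Z+s)'u$. Moreover $u=M(Z-s)+o_P(1)$, where $M$ is the limit of the weight matrix in the corresponding correction. The increment is thus a difference of squares,
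\[
(Z+s)'M(Z-s)=Z'MZ-s'Ms,
\]
and the correction adds back $s'Ms$.

\item No limit theorem for a score-type $C(\alpha)$ statistic. Neither estimator survives this calculation. What remains is a quadratic form in $Z$ with a nonrandom matrix, and $Z$ is asymptotically normal by assumption. The limit law of the score-type statistic comes out as a special case.
\end{enumerate}

The tools have a long history. Score-type $C(\alpha)$ tests of nonlinear restrictions were developed by \citet{Smith1987} and \citet{DTT2016}. For the use of local quadratic expansions, see \citet{Andrews1999} and the account of Le Cam's approach in \citet{Geyer2012}. Under the information matrix equality, the restricted weight matrix is the classical one from constrained maximum likelihood \citep{AS1958}. Writing the LR statistic as a difference of two quadratic forms in the score is the standard route to Wilks' theorem. The unrestricted correction is half the squared Newton decrement \citep[Section~9.5.1]{BV2004}. The expression $(Z+s)'u$ is the trapezoid rule, and similar products of a score and a parameter difference underlie the statistics of \citet{Terrell2002} and \citet{CO2019}. For other approaches to boundary problems, see \citet{Andrews2001}, \citet{Ketz2018}, \citet{LBS2026} and \citet{SE2026}.

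From DT we keep two routine steps: evaluating locally uniform remainders at an estimator, and linearizing the restriction. For the unrestricted estimator, our difference of squares recovers their expansion (A.6). Our contribution is to notice that the same line handles the restricted criterion, for a general restriction and without the information matrix equality.

Section~\ref{sec:test} recalls the statistic, and Section~\ref{sec:sub} illustrates the key identity for a subvector hypothesis. Section~\ref{sec:valid} lists the assumptions and states the theorem. Closing comments are in Section~\ref{sec:concl}, and the complete proof is in Appendix~\ref{app}.

\paragraph*{Notation.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\Id$ for an identity matrix, and CMT for the continuous mapping theorem. The random matrices that we invert are nonsingular with probability tending to one. Statistics may be defined arbitrarily on the complementary event.

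\section{Likelihood ratio $C(\alpha)$-type test}\label{sec:test}

Let $L_n(\theta)$ be a sample criterion on a set $\Theta\subseteq\mathbb R^d$, and let $\theta_0\in\Theta$ be the true value, which need not be an interior point. Write $S_n(\theta)$ for the score, $H_n(\theta)$ for the negative Hessian, and $I_n(\theta)$ for an estimator of the asymptotic variance of $n^{1/2}S_n(\theta_0)$. As in DT, $S_n$ and $H_n$ need not be ordinary derivatives, since only Assumption~\ref{as:crit} below is used. Given $\psi$ with values in $\mathbb R^q$, $q<d$, and Jacobian $\dot\psi$, the null hypothesis is
\begin{equation}\label{eq:H0}
H_0(\psi_0):\ \psi(\theta_0)=\psi_0 .
\end{equation}
For an unrestricted estimator $\hat\theta$ and a restricted estimator $\tilde\theta$, both with values in $\Theta$, DT define
\begin{equation}\label{eq:LRC}
\LRC(\psi_0)\equiv 2n\bigl(L_n^u(\hat\theta)-L_n^r(\tilde\theta)\bigr),
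\end{equation}
where, with the argument $\theta$ suppressed,
\begin{gather}
L_n^u\equiv L_n+\tfrac12 S_n'H_n^{-1}S_n,\qquad
L_n^r\equiv L_n+\tfrac12 S_n'W_nS_n,\label{eq:adj}\\
W_n\equiv H_n^{-1}-H_n^{-1}\dot\psi'V_n^{-1}\dot\psi H_n^{-1},\qquad
V_n\equiv\dot\psi H_n^{-1}I_nH_n^{-1}\dot\psi'.\label{eq:Wn}
\end{gather}
We denote the probability limits of $H_n(\theta_0)$ and $I_n(\theta_0)$ by $H$ and $I$. The limiting Hessian $H$ is symmetric, but it need not be positive definite or equal to $I$. The population counterparts of the matrices in \eqref{eq:Wn} are
\begin{equation}\label{eq:W}
A\equiv\dot\psi(\theta_0),\qquad V\equiv AH^{-1}IH^{-1}A',\qquad
W\equiv H^{-1}-H^{-1}A'V^{-1}AH^{-1}.
\end{equation}

\paragraph*{Comparison of the two corrections.}
Multiplying the definition of $W$ on the right by $Hu$ gives
\begin{equation}\label{eq:key}
WHu=u-H^{-1}A'V^{-1}(Au),\qquad u\in\mathbb R^d .
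\end{equation}
In particular, $WHu=u$ whenever $Au=0$. To first order, the error of a restricted estimator lies in the null space of $A$. Hence $W$ inverts $H$ along the error of $\tilde\theta$, just as $H^{-1}$ does along the error of $\hat\theta$.

\section{Subvector hypothesis}\label{sec:sub}

This section is an illustration and is not used in the proof. Partition $\theta=(\theta_1',\theta_2')'$ and take $\psi(\theta)=\theta_1$. Under the null hypothesis, the scaled error of the restricted estimator has the form $u=(0',u_2')'$. If $I=H$, the partitioned inverse formula gives
\[
W=\begin{pmatrix}0&0\\0&H_{22}^{-1}\end{pmatrix},\qquad
WHu=\begin{pmatrix}0\\H_{22}^{-1}H_{22}u_2\end{pmatrix}=u .
\]
Here the restricted correction is the unrestricted correction for the smaller model in which only $\theta_2$ varies. DT use this parallel in the heuristic discussion of their Section~3.

When $I\ne H$, the matrix $W$ generally loses its block form, and this interpretation is no longer available. The identity $WHu=u$ persists, however, because $V^{-1}$ enters \eqref{eq:key} only as a multiplier of $Au$. Together with the symmetry of $W$, this is all that the cancellation requires.

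\section{Asymptotic validity}\label{sec:valid}

The following are Assumptions~1--3 of DT in our notation.

\begin{assumption}[Restriction]\label{as:psi}
The map $\psi$ is continuously differentiable near $\theta_0$, and $A=\dot\psi(\theta_0)$ has rank $q$.
\end{assumption}

\begin{assumption}[Estimators]\label{as:est}
Under \eqref{eq:H0}, both $n^{1/2}(\hat\theta-\theta_0)$ and $n^{1/2}(\tilde\theta-\theta_0)$ are $O_P(1)$, and $\psi(\tilde\theta)=\psi_0$.
\end{assumption}

\begin{assumption}[Criterion]\label{as:crit}~
\begin{enumerate}[label=(\alph*)]
\item Define $R_n$ and $r_n$ by
\begin{align*}
L_n(\theta)&=L_n(\theta_0)+S_n(\theta_0)'(\theta-\theta_0)
-\tfrac12(\theta-\theta_0)'H_n(\theta_0)(\theta-\theta_0)+R_n(\theta),\\
S_n(\theta)&=S_n(\theta_0)-H_n(\theta_0)(\theta-\theta_0)+r_n(\theta).
\end{align*}
For each $K>0$, the quantities $n|R_n(\theta)|$ and $n^{1/2}\|r_n(\theta)\|$ are $o_P(1)$ uniformly on
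\[
\Theta_{n,K}\equiv\{\theta\in\Theta:\ n^{1/2}\|\theta-\theta_0\|<K\}.
\]
\item $Z_n\equiv n^{1/2}S_n(\theta_0)\cond\mathcal N(0,I)$, with $I$ nonrandom and nonsingular.
\item For each sequence $\varepsilon_n\to0$, the quantities $\|H_n(\theta)-H\|$ and $\|I_n(\theta)-I\|$ are $o_P(1)$ uniformly on $\{\theta\in\Theta:\|\theta-\theta_0\|\le\varepsilon_n\}$, with $H$ nonrandom and nonsingular.
\end{enumerate}
\end{assumption}

\begin{theorem}[Null limit of the $\LRC$ statistic; DT, Theorem~4.1]\label{thm}
Suppose that Assumptions~\ref{as:psi}--\ref{as:crit} and the null hypothesis \eqref{eq:H0} hold. Then, as $n\to\infty$,
\[
\LRC(\psi_0)\cond\chi^2_q .
\]
\end{theorem}

\begin{remark}\label{rem}~
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item DT observe that the choice $\hat\theta=\tilde\theta$ turns \eqref{eq:LRC} into the score-type $C(\alpha)$ statistic. Theorem~\ref{thm} therefore contains the chi-square limit of that statistic. Since the leading term in \eqref{eq:final} involves neither estimator, the two statistics also differ by $o_P(1)$ under the null hypothesis.

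\item The sandwich form of $V$ plays no role in the cancellation. If $V_n(\tilde\theta)$ is replaced by any matrix that converges in probability to a fixed symmetric nonsingular $V_*$, the same proof gives the limit $Y'V_*^{-1}Y$ with $Y\sim\mathcal N(0,V)$. For positive definite $H$ and $V_*=AH^{-1}A'$, this is the weighted chi-square limit mentioned in Remark~4.2(4) of DT.

\item Continuity of $\dot\psi$ and symmetry of $H$ belong to the setting of DT, whose Section~2 takes $\psi$ to be continuously differentiable and $H_n$ to be a negative Hessian. Their proof uses both properties, and the theorem fails if either is dropped. To see this, take $\Theta=\mathbb R^2$, $\theta_0=0$, $\xi\sim\mathcal N(0,\Id)$, $H_n=H$, $I_n=\Id$, and
\[
L_n(\theta)=n^{-1/2}\xi'\theta-\tfrac12\theta'H\theta,\qquad S_n(\theta)=n^{-1/2}\xi-H\theta .
\]
First let $H=\Id$ and $\psi(\theta)=\theta_1+\theta_2^2\sin(1/\theta_2)$, extended by continuity to $\theta_2=0$, so that $\psi$ is differentiable. Take $\hat\theta=\tilde\theta=(0,t_n)'$, where $1/t_n\in2\pi\mathbb N$ and $n^{1/2}t_n\to1$. Then $\psi(\tilde\theta)=0$ and $\dot\psi(\tilde\theta)=(1,-1)$, so $\LRC(0)\to(\xi_1-\xi_2+1)^2/2$, which is noncentral. Next let $H=\bigl(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr)$, $\psi(\theta)=\theta_1$ and $\hat\theta=\tilde\theta=0$. Then $\LRC(0)=\xi_1(\xi_1-\xi_2)$, which is negative with positive probability.
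\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:concl}

The two corrections in the $\LRC$ statistic work for the same reason. In the limit, each is a quadratic form in the score whose matrix is symmetric and inverts the Hessian along the error of the estimator concerned. A difference of squares then eliminates that estimator. No first-order condition is used, so the boundary of $\Theta$ never enters. The variance of the score matters only at the end, where the sandwich matrix makes the remaining quadratic form asymptotically chi-square.

\begin{thebibliography}{99}

\bibitem[Aitchison and Silvey(1958)]{AS1958}
Aitchison, J. and S.~D. Silvey (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Annals of Mathematical Statistics} 29, 813--828.

\bibitem[Andrews(1999)]{Andrews1999}
Andrews, D.~W.~K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.

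\bibitem[Andrews(2001)]{Andrews2001}
Andrews, D.~W.~K. (2001). Testing when a parameter is on the boundary of the maintained hypothesis. \emph{Econometrica} 69, 683--734.

\bibitem[Boyd and Vandenberghe(2004)]{BV2004}
Boyd, S. and L. Vandenberghe (2004). \emph{Convex Optimization}. Cambridge University Press.

\bibitem[Crudu and Osorio(2019)]{CO2019}
Crudu, F. and F. Osorio (2019). Bilinear form test statistics for extremum estimation. arXiv:1912.01410.

\bibitem[Dufour et~al.(2016)]{DTT2016}
Dufour, J.-M., A. Trognon, and P. Tuvaandorj (2016). Generalized $C(\alpha)$ tests for estimating functions with serial dependence. In W.~K. Li, D. Stanford, and H. Yu (Eds.), \emph{Advances in Time Series Methods and Applications: The A.~Ian McLeod Festschrift}, pp.~151--178. Springer.

\bibitem[Dufour and Tuvaandorj(2025)]{DT2025}
Dufour, J.-M. and P. Tuvaandorj (2025). Mixed LR-$C(\alpha)$-type tests for irregular hypotheses, general criterion functions and misspecified models. arXiv:2510.17070.

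\bibitem[Geyer(2012)]{Geyer2012}
Geyer, C.~J. (2012). Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity. arXiv:1206.4762.

\bibitem[Ketz(2018)]{Ketz2018}
Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{Journal of Econometrics} 207, 285--306.

\bibitem[Lee et~al.(2026)]{LBS2026}
Lee, J., A. Bhattacharya, and S. Subba Rao (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.

\bibitem[Neyman(1959)]{Neyman1959}
Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (Ed.), \emph{Probability and Statistics: The Harald Cram\'er Volume}, pp.~213--234. Almqvist and Wiksell.

\bibitem[Shedden and Ekvall(2026)]{SE2026}
Shedden, M. and K.~O. Ekvall (2026). Near-boundary asymptotics for profile score statistics. arXiv:2610.33912.

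\bibitem[Smith(1987)]{Smith1987}
Smith, R.~J. (1987). Alternative asymptotically optimal tests and their application to dynamic specification. \emph{Review of Economic Studies} 54, 665--680.

\bibitem[Terrell(2002)]{Terrell2002}
Terrell, G.~R. (2002). The gradient statistic. \emph{Computing Science and Statistics} 34, 206--215.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection*{Theorem~\ref{thm}}

Since $AH^{-1}$ has rank $q$ and $I$ is positive definite, $V$ is positive definite. The matrices $H^{-1}$ and $W$ are symmetric. We treat the two criteria together. Let $(\bar\theta,M_n,M)$ stand for either
\[
\bigl(\hat\theta,\ H_n(\hat\theta)^{-1},\ H^{-1}\bigr)
\qquad\text{or}\qquad
\bigl(\tilde\theta,\ W_n(\tilde\theta),\ W\bigr),
\]
and put $u_n=n^{1/2}(\bar\theta-\theta_0)=O_P(1)$ and $s_n=n^{1/2}S_n(\bar\theta)$.

If $e_n$ is any of the functions $n|R_n|$, $n^{1/2}\|r_n\|$, $\|H_n-H\|$ and $\|I_n-I\|$, then for $\eta,K>0$,
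\[
P[e_n(\bar\theta)>\eta]\le P[\|u_n\|\ge K]+P\Bigl[\sup_{\theta\in\Theta_{n,K}}e_n(\theta)>\eta\Bigr].
\]
Letting $n\to\infty$ and then $K\to\infty$ gives $e_n(\bar\theta)=o_P(1)$, by Assumption~\ref{as:crit}(a) and by Assumption~\ref{as:crit}(c) with $\varepsilon_n=Kn^{-1/2}$. Hence $M_n\conp M$ by the continuity of $\dot\psi$ and the CMT. As $H_n(\theta_0)\conp H$, the two expansions in Assumption~\ref{as:crit}(a) become
\begin{gather}
s_n=Z_n-Hu_n+o_P(1)=O_P(1),\label{eq:s}\\
2n\bigl(L_n(\bar\theta)-L_n(\theta_0)\bigr)=(2Z_n-Hu_n)'u_n+o_P(1)=(Z_n+s_n)'u_n+o_P(1).\label{eq:trap}
\end{gather}

In both cases $u_n=MHu_n+o_P(1)$. For $\hat\theta$ this is immediate. For $\tilde\theta$ it follows from \eqref{eq:key}, because differentiability of $\psi$ at $\theta_0$ gives $0=n^{1/2}\bigl(\psi(\tilde\theta)-\psi(\theta_0)\bigr)=Au_n+o_P(1)$. Thus $u_n=M(Z_n-s_n)+o_P(1)$ by \eqref{eq:s}. Inserting this in \eqref{eq:trap}, adding the correction, and using the symmetry of $M$, we obtain
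\begin{align}
2n\bigl(L_n(\bar\theta)-L_n(\theta_0)\bigr)+s_n'M_ns_n
&=(Z_n+s_n)'M(Z_n-s_n)+s_n'Ms_n+o_P(1)\notag\\
&=Z_n'MZ_n+o_P(1).\label{eq:squares}
\end{align}

The left side of \eqref{eq:squares} is $2n\bigl(L_n^u(\hat\theta)-L_n(\theta_0)\bigr)$ in the first case and $2n\bigl(L_n^r(\tilde\theta)-L_n(\theta_0)\bigr)$ in the second. Subtracting,
\begin{equation}\label{eq:final}
\LRC(\psi_0)=Z_n'(H^{-1}-W)Z_n+o_P(1)=(AH^{-1}Z_n)'V^{-1}(AH^{-1}Z_n)+o_P(1).
\end{equation}
By Assumption~\ref{as:crit}(b), $AH^{-1}Z_n\cond\mathcal N(0,V)$. The CMT and Slutsky's lemma now give $\LRC(\psi_0)\cond\chi^2_q$. \qed

\end{document}
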